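# Escaping Saddle Points in Distributed Newton's Method without Randomness: A Logarithmic Curvature Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that good workers know the gradient and Hessian of a non-convex loss up to errors $\epsilon_g$ and $\epsilon_H$, and that a minority of the workers is Byzantine. Ghosh et al. (2021) aim at a deterministic algorithm whose output has gradient $O(\epsilon_g)$ and negative curvature $O(\epsilon_H)$. We ask whether any deterministic algorithm can do this efficiently. Let $L_2$ be the Lipschitz constant of the Hessian and $\kappa=L_2\epsilon_g/\epsilon_H^2$. We give a deterministic, Byzantine-resilient cubic Newton method with $O(d)$-size messages and curvature floor $O(\epsilon_H\log(2+\kappa))$. Earlier deterministic analyses give $O(\epsilon_H(1+\sqrt\kappa))$. We then show that the logarithm is necessary up to a $\log\log\kappa$ factor. For large $\kappa$ and every budget $T\ge\exp(\log^2\kappa)$, the optimal dimension-free deterministic floor is $\Theta(\epsilon_H(1+\log\kappa/\log\log T))$. In particular, reaching $O(\epsilon_H)$ takes $\exp(\kappa^{\Omega(1)})$ iterations deterministically, on problems where a randomized method needs $O(\kappa^2)$.

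## 1. Introduction

In distributed learning, a center machine minimizes a loss $f$ using reports from worker machines. Reports from good workers are inexact, because of heterogeneous data or sub-sampling. Reports from Byzantine workers are arbitrary. When $f$ is non-convex, the center must also distinguish local minima from saddle points, preferably without collecting $d\times d$ matrices.

Ghosh, Maity, Mazumdar and Ramchandran (2021) approach this task through the cubic-regularized Newton method of Nesterov and Polyak (2006). They assume that good workers have gradient error $\epsilon_g$ and Hessian error $\epsilon_H$ at the iterates. They state the guarantee

$$\|\nabla f(\tilde x)\|\le \epsilon_g+O(T^{-2/3}),\qquad \lambda_{\min}(\nabla^2f(\tilde x))\ge-\epsilon_H-O(T^{-1/3}).\tag{1}$$

Their algorithm is deterministic, and the curvature floor in (1) does not involve $\epsilon_g$. These two features are hard to combine. A step of length $\lambda/L_2$ along a direction of curvature $-\lambda$ gains about $\lambda^3/L_2^2$, but an unseen slope can cost $\epsilon_g\lambda/L_2$. Once $\lambda\ll\sqrt{L_2\epsilon_g}$, the algorithm sees the escape direction but cannot tell which of its two signs leads downhill. A coin flip removes this cost in expectation. Averaging the workers' steps does not, and Section 4 shows that (1) fails for the averaging algorithm.

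This leads to our question: *how much must the gradient error affect the curvature floor of a deterministic algorithm?*

### 1.1 Our Contributions

Write $\kappa=L_2\epsilon_g/\epsilon_H^2$. The table takes $\kappa$ large, initial gap $\Delta=\epsilon_g^2/\epsilon_H$ and target gradient $O(\epsilon_g)$. It omits an additive cost of two iterations per Byzantine worker in our algorithms.

| Method | Deterministic | Curvature floor | Iterations |
|---|---|---|---|
| Inexact cubic Newton | yes | $O(\epsilon_H\sqrt\kappa)$ | polynomial in $\kappa$ |
| Li and Wright (2023) | no | $O(\epsilon_H)$ | $O(\kappa^2)$ expected, if the gradient is $\kappa\epsilon_H$-Lipschitz |
| Theorem 1 | yes | $O(\epsilon_H\log\kappa)$ | $O(\kappa^2)$ |
| Theorem 2, every algorithm | yes | $\Omega(\epsilon_H(1+\frac{\log\kappa}{\log\log T}))$ | any $T\ge\kappa$ |
| Theorem 3 | yes | $O(\epsilon_H(1+\frac{\log\kappa}{\log\log T}))$ | any $T\ge e^{\log^2\kappa}$ |

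For example, if both errors are of order $n^{-1/2}$ for a local sample size $n$, the deterministic floor improves from $n^{-1/4}$ to $n^{-1/2}\log n$.

The logarithm counts the length scales between $\lambda/L_2$ and $\epsilon_g/\lambda$. Our algorithm gives up $O(\epsilon_H)$ of curvature at each scale. Our lower bound hides an error of order $\epsilon_H$ at each of many scales. The hidden errors are almost orthogonal, so together they fit within a single error budget.

**Preliminaries.** Norms are Euclidean or spectral. The letter $C$ denotes an absolute constant that may change from line to line. We write
$$D_c(x)=f(x)-f(c)-\langle\nabla f(c),x-c\rangle .$$

### 1.2 Problem Formulation

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $x_0=0$. There are $m$ workers, of which a fixed unknown set of $\alpha m<m/2$ is Byzantine.

In one *iteration*, the center broadcasts a point $x$ and possibly further data. Each good worker $i$ obtains a vector $g_i$ and a symmetric matrix $H_i$ that estimate $\nabla f(x)$ and $\nabla^2f(x)$, and sends a reply. These estimates are the only access to $f$. Byzantine workers may know everything and may collude.

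An algorithm is *deterministic* if neither the center nor the good workers use randomness. The problem parameters are known to it.

## 2. Related Work

**Saddle point avoidance with inexact derivatives.** Standard analyses of inexact second-order methods need gradient error $O(\lambda^2/L_2)$ to reach curvature $-\lambda$ (Tripuraneni et al., 2018; Yao et al., 2023). This gives the floor $\epsilon_H+\sqrt{L_2\epsilon_g}$, the best deterministic guarantee that we know in our model. Bellavia et al. (2021) and Cao et al. (2023) treat irreducible noise with the additional help of function-value estimates.

Random signs for curvature steps appear in Allen-Zhu (2018a) and Arjevani et al. (2020). The closest work to ours is Li and Wright (2023, Proposition 2.5 and Theorem 2.6). If the gradient is $L_1$-Lipschitz, their randomized method reaches gradient $4\epsilon_g$ and curvature $-6\epsilon_H$ in $O(\Delta(L_1/\epsilon_g^2+L_2^2/\epsilon_H^3))$ expected iterations.

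**The need for randomness.** Deterministic methods that use only Hessian-vector products cannot find a hidden negative direction quickly (see Dragomir et al., 2026, Section 9.2). Deterministic hardness is also known for nonsmooth losses (Jordan et al., 2023) and for losses without a Lipschitz Hessian (Guan and So, 2026). In our lower bound the Hessian is Lipschitz, the algorithm receives a full Hessian estimate, and the negative curvature is visible in that estimate.

**Byzantine resilience.** Yin et al. (2019) introduced the saddle-point attack and countered it with random perturbations. They treat robust aggregation as an inexact oracle, as do Gaucher et al. (2026). Our selection rule is the classical one of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

**Techniques.** We borrow nested regularizers from Allen-Zhu (2018b), nested reference points from Zhou et al. (2018), and gradient estimation by integrated Hessian-vector products from Arjevani et al. (2020). Theorem 3 uses the perceptron argument. The lower bound uses a resisting oracle, as in Carmon et al. (2020), together with Moreau envelopes and almost-orthogonality in the style of Cotlar and Stein.

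## 3. Nested Regularization, Byzantine Resilience and Distributed Cubic Regularized Newton

The center aggregates with the following rule, denoted $\mathrm{Sel}$. Around each of the $m$ messages, take the smallest closed ball that contains more than $m/2$ messages. Select a message whose ball is smallest. All ties in this paper are broken by a fixed rule.

To estimate $\nabla f(y)-\nabla f(c)$, put $u=y-c$ and spend $n$ iterations at the points $c+ku/n$, for $k=0,\dots,n-1$. At the $k$-th point compute $h_k=\mathrm{Sel}(H_iu)$. Then set
$$\Gamma_n(c,y)=\frac1n\sum_{k=0}^{n-1}h_k .$$

The algorithm fixes a gradient estimate at a reference point and carries it to nearby points with $\Gamma_n$. A fixed gradient error only adds a linear function to the loss, so all the signs are chosen consistently. The transport error grows with distance, and one regularizer per length scale absorbs it.

Given a target $\lambda>0$, define
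$$\rho_j=\frac{4^j\lambda}{L_2},\qquad n_j=64\cdot8^j,\qquad \tau_j=3\epsilon_H+\frac{2^{-j}\lambda}{64},\qquad \mu_0=\lambda,\qquad\mu_j=\mu_{j-1}-10\tau_j .$$
Let $J\ge0$ be the least integer with $\lambda\rho_J\ge24\epsilon_g$.

---

**Algorithm 1: Nested Byzantine-Robust Cubic Newton**

Set $c=x_0$ and make worker 1 the *leader*. Repeat: compute $p=\mathrm{Sel}(g_i)$ at $c$, then set $c\leftarrow\mathrm{Move}_J(c,p)$.

$\mathrm{Move}_j(c,p)$, for $j\ge1$:

1. Set $y=c$.
2. While $\|y-c\|<\rho_j$, set $q=p+\Gamma_{n_j}(c,y)+\mu_j(y-c)$ and then $y\leftarrow\mathrm{Move}_{j-1}(y,q)$.
3. Return $y$.

$\mathrm{Move}_0(y,q)$:

1. Broadcast $(y,q)$. The leader computes
$$s^*\in\arg\min_s\ \langle q,s\rangle+\tfrac12s^\top H_is+\tfrac{16L_2}{6}\|s\|^3\tag{2}$$
and sends $s$, the projection of $s^*$ onto the ball of radius $\rho_0$.
2. Broadcast $(y,s)$. Compute $h=\mathrm{Sel}(H_is)$ and $\nu=\mathrm{Sel}(\lambda_{\min}(H_i))$.
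3. If $\|s\|=\rho_0$ and $\langle q+h/2,s\rangle\le-3\lambda\rho_0^2$, return $y+s$.
4. If $\|s\|\le\rho_0$, $\|q+h\|\le9\lambda\rho_0$ and $\nu\ge-9\lambda$, halt the whole algorithm and output $y+s$.
5. Otherwise dismiss the leader permanently, appoint the next worker, and go to step 1.

---

Every message consists of $O(d)$ real numbers.

### 3.1 Theoretical Guarantees

**Assumption 1.** The loss $f$ is twice continuously differentiable, its Hessian is $L_2$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Gradient and Hessian dissimilarity).** At every broadcast point $x$, every good worker has $\|g_i-\nabla f(x)\|\le\epsilon_g$ and $\|H_i-\nabla^2f(x)\|\le\epsilon_H$, where $\epsilon_g,\epsilon_H>0$.

Assumption 2 combines Assumptions 3 and 4 of Ghosh et al. (2021). The theorems below are proved in the Appendix.

**Theorem 1 (Logarithmic floor).** Suppose Assumptions 1 and 2 hold, $\alpha<1/2$, and $\lambda\ge C\epsilon_H\log(2+\kappa)$. Then Algorithm 1 halts within
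$$C\Big(1+\frac{L_2^2\Delta}{\lambda^3}+\frac{L_2^2\epsilon_g^2}{\lambda^4}\Big)+2\alpha m$$
iterations, and its output satisfies
$$\|\nabla f(\tilde x)\|\le C(\epsilon_g+\lambda^2/L_2),\qquad\lambda_{\min}(\nabla^2f(\tilde x))\ge-11\lambda .$$

**Theorem 2 (Lower bound).** There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $T\ge\kappa$, $\Delta\ge\epsilon_g^2/\epsilon_H$ and $d\ge2T+2$. Consider any deterministic algorithm with at most $T$ iterations and messages of any size. There are a loss and estimates satisfying Assumptions 1 and 2 for which its output has
$$\|\nabla f(\tilde x)\|>\tfrac12\kappa^{1/8}\epsilon_g\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f(\tilde x))\le-c_0\epsilon_H\Big(1+\frac{\log\kappa}{\log\log T}\Big).$$
All workers receive the same estimates and follow the protocol. The gradient of $f$ is $\kappa\epsilon_H$-Lipschitz.

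**Theorem 3 (Trading iterations for curvature).** Suppose Assumptions 1 and 2 hold and $\alpha<1/2$. For each integer $1\le J\le\log_4\kappa$, a deterministic algorithm with $O(d)$-size messages finds $\tilde x$ with
$$\|\nabla f(\tilde x)\|\le C\epsilon_g,\qquad\lambda_{\min}(\nabla^2f(\tilde x))\ge-CJ\epsilon_H$$
within $(1+\Delta\epsilon_H/\epsilon_g^2)\exp(C\kappa^{2/J}\log\kappa)+2\alpha m$ iterations.

**Remark 1 (Comparison with Li and Wright).** Fix $A\ge6$, take $\Delta=\epsilon_g^2/\epsilon_H$, and let $\kappa\to\infty$. By Theorem 2, a dimension-free deterministic guarantee of gradient $A\epsilon_g$ and curvature $-A\epsilon_H$ requires $T\ge\exp(\kappa^{c_0/A})$. On the same class of problems, their randomized method needs $O(\kappa^2)$ expected iterations.

**Remark 2 (Scope of the lower bound).** The hard instance can be written as $f=\frac1m\sum_if_i$, with good workers evaluating exact local derivatives. Take a smooth function $\bar f$ whose gradient and Hessian equal our estimates at the finitely many broadcast points. Give $\bar f$ to $m-1$ good workers. Give $mf-(m-1)\bar f$ to one Byzantine worker, who behaves as if it held $\bar f$.

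Theorem 2 makes no claim under the stronger hypothesis that fixed local losses obey the dissimilarity bounds on all of $\mathbb R^d$. Also, Ghosh et al. assume that $f$ itself is Lipschitz. Our upper bounds do not need this, and our hard instance, which grows quadratically, does not satisfy it.

Two corollaries follow. The first recovers the rates in (1), with constant factors and one extra logarithm in the floors.

**Corollary 1 (Cubic Newton rates).** Suppose Assumptions 1 and 2 hold, $\kappa\ge1$, $\Delta\ge\epsilon_g^2/\epsilon_H$ and $T\ge C+4\alpha m$. Within $T$ iterations, Algorithm 1 with a suitable $\lambda$ achieves
$$\|\nabla f(\tilde x)\|\le C\epsilon_g+\frac{CL_2^{1/3}\Delta^{2/3}}{T^{2/3}},\qquad\lambda_{\min}(\nabla^2f(\tilde x))\ge-C\epsilon_H\log(2+\kappa)-\frac{C(L_2^2\Delta)^{1/3}}{T^{1/3}} .$$

*Proof.* Take $\lambda=C\epsilon_H\log(2+\kappa)+C(L_2^2\Delta/T)^{1/3}$ in Theorem 1. Then $\epsilon_g^2/\lambda\le\Delta$, and $\epsilon_H^2\log^2(2+\kappa)/L_2=\epsilon_g\log^2(2+\kappa)/\kappa\le C\epsilon_g$. ∎

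**Corollary 2 (The deterministic floor).** Let $\kappa$ be sufficiently large, $\Delta=\epsilon_g^2/\epsilon_H$ and $T\ge\max\{e^{\log^2\kappa},4\alpha m\}$. Require gradient at most $C\epsilon_g$, with $C$ as in Theorem 3. The best curvature tolerance that a deterministic $T$-iteration algorithm can guarantee in every dimension is
$$\Theta\Big(\epsilon_H\Big(1+\frac{\log\kappa}{\log\log T}\Big)\Big).$$

*Proof.* The lower bound is Theorem 2. In Theorem 3 take $J=\lceil8\log\kappa/\log\log T\rceil$, which is at most $\log_4\kappa$ for large $\kappa$. Then $\kappa^{2/J}\log\kappa\le(\log T)^{3/4}$, so the algorithm uses at most $T$ iterations. ∎

For $T$ polynomial in $\kappa$, Theorems 1 and 2 differ by a factor $\log\log\kappa$. We leave this gap open.

### 3.2 Solution of the cubic sub-problem

As in Ghosh et al. (2021), the analysis assumes that (2) is solved exactly. We use only the optimality conditions of Nesterov and Polyak (2006): a global minimizer satisfies
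$$(H_i+\beta I)s^*=-q,\qquad H_i+\beta I\succeq0,\qquad\beta=8L_2\|s^*\|.\tag{3}$$
One worker solves (2), and the others verify its proposal. Local steps are never averaged.

## 4. A Toy Example

We report no experiments, but a small example shows why we avoid averaging. Take two good workers with $f_{1,2}(x)=\cos x\pm\epsilon_gx$, so that $f(x)=\cos x$. Their Hessians are exact. At $x=0$, the sub-problems of Ghosh et al. are
$$\min_s\ \pm\epsilon_gs-\frac\gamma2s^2+\frac{M\gamma^2}{6}|s|^3 .$$
For all $M,\gamma>0$, their minimizers are unique and opposite. Without trimming or compression, the averaged step is zero. Every iterate therefore equals $0$, where $f''=-1$. So (1) cannot hold for that algorithm with constants independent of $T$, and none of our proofs uses it.

## 5. Appendix

### 5.1 Some useful facts

**Fact 1.** If all good messages lie within $r$ of a point $z$, then $\mathrm{Sel}$ returns a message within $3r$ of $z$.

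*Proof.* The ball of a good message has radius at most $2r$, and hence so does the selected ball. The selected ball contains a good message. ∎

**Fact 2.** Let $u=y-c$ and $e=3\epsilon_H+L_2\|u\|/n$. Then
$$\|\Gamma_n(c,y)-\nabla f(y)+\nabla f(c)\|\le e\|u\|.$$
The same $n$ iterations estimate $D_c(y)$ within $e\|u\|^2$.

*Proof.* For $t\in[k/n,(k+1)/n]$, Fact 1 gives $\|h_k-\nabla^2f(c+tu)u\|\le e\|u\|$. Substitute this piecewise constant approximation into
$$\nabla f(y)-\nabla f(c)=\int_0^1\nabla^2f(c+tu)u\,dt,\qquad D_c(y)=\int_0^1(1-t)\langle u,\nabla^2f(c+tu)u\rangle\,dt .\qquad∎$$

**Fact 3.** Define the model
$$\phi_j^{c,p}(x)=\langle p,x-c\rangle+D_c(x)+\frac{\mu_j}2\|x-c\|^2 .$$
Expanding both sides shows that, for all $y,q,s$,
$$\phi_j^{c,p}(y+s)-\phi_j^{c,p}(y)=\phi_{j-1}^{y,q}(y+s)+\langle\nabla\phi_j^{c,p}(y)-q,s\rangle-\frac{\mu_{j-1}-\mu_j}2\|s\|^2 .\tag{4}$$

**Fact 4.** If $0\preceq K_i\preceq I$ for $i=1,\dots,n$, then $\|\sum_iK_i\|\le1+\max_i\sum_{j\ne i}\sqrt{\operatorname{tr}(K_iK_j)}$.

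*Proof.* Let $R=[K_1^{1/2}\ \cdots\ K_n^{1/2}]$. Then $\|\sum_iK_i\|=\|R^\top R\|\le\max_i\sum_j\|K_i^{1/2}K_j^{1/2}\|$. Bound each off-diagonal block by its Frobenius norm. ∎

**Lemma 1.** Let $\epsilon_H\le\lambda/100$. A good leader is never dismissed. If $\mathrm{Move}_0(y,q)$ returns $x$, then $\|x-y\|=\rho_0$ and $\phi_0^{y,q}(x)\le-2\lambda\rho_0^2$. If it halts with output $\tilde x$, then
$$\|\nabla f(\tilde x)\|\le\|q-\nabla f(y)\|+10\lambda\rho_0,\qquad\lambda_{\min}(\nabla^2f(\tilde x))\ge-11\lambda .$$

*Proof.* Let the leader be good, and let $H$ be the estimate it uses in (2). By Fact 1, $\|h-Hs\|\le4\epsilon_H\rho_0$ and $|\nu-\lambda_{\min}(H)|\le4\epsilon_H$.

If $\|s^*\|\le\rho_0$, then $\beta\le8\lambda$. By (3), $\|q+Hs\|\le8\lambda\rho_0$ and $H\succeq-8\lambda I$, so the test in step 4 holds. Otherwise $s=ts^*$ with $0<t<1$ and $\beta>8\lambda$. Then (3) gives
$$\langle q,s\rangle+\tfrac12s^\top Hs=-(t-\tfrac{t^2}2)\,s^{*\top}(H+\beta I)s^*-\tfrac\beta2\rho_0^2\le-4\lambda\rho_0^2,$$
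so the test in step 3 holds.

Now let the leader be arbitrary, and recall that $L_2\rho_0=\lambda$. If step 3 succeeds, Taylor's theorem gives
$$\phi_0^{y,q}(y+s)\le\big(-3\lambda+\tfrac32\epsilon_H+\tfrac\lambda6+\tfrac\lambda2\big)\rho_0^2\le-2\lambda\rho_0^2 .$$
If step 4 succeeds, then $\|\nabla f(y+s)\|\le\|\nabla f(y)-q\|+(9\lambda+3\epsilon_H+\lambda/2)\rho_0$ and $\lambda_{\min}(\nabla^2f(y+s))\ge-9\lambda-3\epsilon_H-\lambda$. ∎

Dismissals therefore cost at most $2\alpha m$ iterations in total. We exclude them from the counts below.

### 5.2 Proof of Theorem 1

Since $\lambda\ge5\epsilon_H$, we have $J\le1+\log_4(2+\kappa)$. The hypothesis on $\lambda$ then gives $100(J+1)\epsilon_H\le\lambda$. Hence $\mu_j\in[\lambda/2,\lambda]$ and $\tau_j\le\lambda/20$ for all $j\le J$. Put $\theta=2^{-16}\lambda\rho_0^2$, so that
$$\theta n_j\le\tau_j\rho_j^2/16 .\tag{5}$$

**Claim.** Every call $\mathrm{Move}_j(c,p)$ ends after a finite number $w$ of iterations, and the following hold.

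- (a) If it returns $x$, then $\rho_j\le\|x-c\|\le2\rho_j$ and $\phi_j^{c,p}(x)\le-\theta w$.
- (b) If it halts, let $x$ be the first argument of the last call to $\mathrm{Move}_0$. Then $\|x-c\|\le2\rho_j$ and $\phi_j^{c,p}(x)\le-\theta w+\lambda\rho_j^2$.

For $j=0$ we have $w=2$. Part (a) follows from Lemma 1, and part (b) from $\phi_0^{c,p}(c)=0$.

Let $j\ge1$ and write $\phi=\phi_j^{c,p}$. In each pass of the loop, Fact 2 gives $\|q-\nabla\phi(y)\|\le\tau_j\rho_j$. Suppose the inner call returns $y+s$ after $w'$ iterations. Then $\rho_j/4\le\|s\|\le\rho_j/2$, so (4) and (5) give
$$\phi(y+s)-\phi(y)\le-\theta w'+4\tau_j\|s\|^2-5\tau_j\|s\|^2\le-\theta(w'+n_j).$$
The function $\phi$ is bounded below on the ball of radius $2\rho_j$ around $c$, so the loop ends. Summing over the passes proves (a).

If the inner call halts instead, let $y+s$ be its point from (b). Then $\|s\|\le\rho_j/2$, and
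$$\phi(y+s)-\phi(y)\le-\theta w'+\frac{\lambda\rho_j^2}{16}+\frac{\tau_j\rho_j^2}2\le-\theta(w'+n_j)+\lambda\rho_j^2 .$$
Adding the earlier passes proves (b).

**Iteration count.** In the main loop, $\|p-\nabla f(c)\|\le3\epsilon_g\le\lambda\rho_J/8$. Therefore
$$f(x)-f(c)\le\phi_J^{c,p}(x)+3\epsilon_g\|x-c\|-\frac\lambda4\|x-c\|^2 .\tag{6}$$
The right side is at most $-\theta(w+1)$ in case (a), and at most $-\theta(w+1)+2\lambda\rho_J^2$ in case (b). Summing over the main loop bounds the number of iterations by $(\Delta+2\lambda\rho_J^2)/\theta$. The choice of $J$ gives $\lambda\rho_J\le\lambda^2/L_2+96\epsilon_g$, and the stated count follows.

**Output.** Each passage from level $j$ to level $j-1$ satisfies
$$\|q-\nabla f(y)\|\le\|p-\nabla f(c)\|+(\lambda+\tau_j)\rho_j .$$
At level $0$ we thus have $\|q-\nabla f(y)\|\le3\epsilon_g+2\lambda\rho_J$. Lemma 1 completes the proof. ∎

### 5.3 Proof of Theorem 2

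Notation in this subsection is local. Put $\eta=\kappa^{-1/4}$, which is small when $\kappa_0$ is large. We count the output as one more query, so there are at most $T+1$ queries.

We construct $F=W+\eta^2E$ and rescale it at the end. The function $W$ is a branching valley, and its derivatives are reported exactly. The function $E$ makes the explored part of the valley concave, and only a scalar approximation of its Hessian is reported.

#### The valley

Fix three functions of one variable.

- $V$ is smooth, even and $1$-periodic, with $V(t)=t^2$ for $|t|\le1/4$, $V'>0$ on $(0,1/2)$, and $V''(1/2)<0$. By compactness there is $c_1>0$ such that $|V'(t)|\ge c_1$ or $V''(t)\le-c_1$ whenever $1/4\le|t|\le1/2$.
- $a:[0,\infty)\to[0,1]$ is smooth and nondecreasing, with $a(r)=r$ for $r\le1/400$ and $a(r)=1$ for $r\ge1/100$.
- $\omega$ is even, vanishes on $[-1,1]$, and has $\omega''(t)=\eta^{-1}\min\{(|t|-1)_+,1\}$.

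The adversary maintains orthonormal vectors $v_1,\dots,v_k$ and distinct *anchors* $p_1,\dots,p_k$, starting with $k=0$. Let
$$Q=\Big\{\sum_i\sigma_iv_i:\sigma_i\in\{0,\pm1\}\Big\},\qquad P=\{p_1,\dots,p_k\}.$$
On a query $x$, it finds a nearest point of $Q$. If this point is not yet an anchor, it becomes $p_{k+1}$. The adversary then chooses $v_{k+1}$ orthogonal to $v_1,\dots,v_k$ and to all queries so far, including $x$. This is possible because $d\ge2T+2$.

Write $x_i=\langle v_i,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to all the $v_i$. With the lines $\mathcal A_i=p_i+\mathbb Rv_i$, define
$$W(x)=\|x_\perp\|^2+\sum_{i=1}^k\Big[V(x_i)\,a\big(\operatorname{dist}(x,\mathcal A_i)^2\big)+\omega(x_i)\Big].$$

**Lemma 2.** The final $W$ and $P$ have the following properties.

1. $W\ge0$ and $W(0)=0$. The Hessian of $W$ has norm at most $C/\eta$ and is $(C/\eta)$-Lipschitz.
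2. For every query $x$, the quantities $\nabla W(x)$, $\nabla^2W(x)$ and $\operatorname{dist}(x,P)$ do not change after $x$ has been processed.
3. If a query $x$ has $\|\nabla W(x)\|\le\eta$, then either $\lambda_{\min}(\nabla^2W(x))\le-c_1$, or both $\operatorname{dist}(x,P)\le1$ and $\lambda_{\min}(\nabla^2W(x))\le C_1\eta^2$. Here $C_1$ is an absolute constant.

*Proof.* Call $\{x:\operatorname{dist}(x,\mathcal A_i)<1/10\}$ the $i$-th *tube*. Given $x$, let $\mathcal I$ index the tubes that contain it, and let $q$ be a nearest point of the lattice $\sum_i\mathbb Zv_i$. Rounding coordinates shows that $q\in\mathcal A_i$ for every $i\in\mathcal I$.

If $i<j$, the $j$-th coordinate vanishes on $\mathcal A_i$, so $\mathcal A_i$ and $\mathcal A_j$ can meet only at $p_j$. The anchors are distinct, so no three lines meet. Hence $|\mathcal I|\le2$.

*Part 1.* The function $W$ is the separable function $\|x_\perp\|^2+\sum_i[V(x_i)+\omega(x_i)]$ plus the corrections $V(x_i)(a(\cdot)-1)$. The first three derivatives of each correction are bounded by $C$ and vanish outside its tube. At most two corrections are active at any point, which gives the bounds.

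*Part 2.* Let $v_j$ be added after the query $x$ was processed. Then $x_j=0$, so $\operatorname{dist}(x,\mathcal A_j)=\|x-p_j\|$. Suppose this distance were less than $1/10$. Then $p_j$ would vanish in every coordinate in which $x$ vanishes. It would thus have been the unique nearest point of $Q$ when $x$ arrived, and would already have been an anchor, a contradiction.

So $x$ lies outside tube $j$, and the $j$-th summand of $W$ agrees with $x_j^2$ to second order at $x$. Finally, later coordinates do not change $\operatorname{dist}(x,Q)$, and this distance is attained at an anchor.

*Part 3.* The terms other than $\omega(x_j)$ contribute at most $C$ to $\partial_jW$. Hence $|\omega'(x_j)|\le C$, which forces $|x_j|\le1.1$ for small $\eta$. So $q\in Q$. Put $y=x-q$, and note that $\operatorname{dist}(x,P)=\|y\|$.

For $i\in\mathcal I$ we have $\operatorname{dist}(x,\mathcal A_i)^2=\|y\|^2-y_i^2$. Consequently, every nonzero contribution to $\partial_jW(x)$ has the sign of $y_j$, and the contributions cannot cancel. Similarly, the gradient in the remaining directions is $x_\perp$ times a factor of at least $2$. In particular,
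$$|x_j|>1\quad\Longrightarrow\quad y_j^2/(2\eta)=|\omega'(x_j)|\le\eta\quad\Longrightarrow\quad|y_j|\le2\eta .\tag{7}$$

Suppose that some $j\notin\mathcal I$ has $|y_j|\ge1/4$. Then $\mathcal I=\emptyset$, $|x_j|<1$ and $|V'(y_j)|\le\eta<c_1$. Therefore $\partial_j^2W(x)=V''(y_j)\le-c_1$.

Otherwise, let $z$ be the component of $y$ orthogonal to $\{v_i:i\in\mathcal I\}$. The absence of cancellation gives $2\|z\|\le\eta$. Thus $\zeta:=\|z\|^2\le\eta^2$ and $\|y\|\le1$. We also use the following consequence of the construction:
$$\|y\|<1/10\quad\Longrightarrow\quad q=p_j\ \text{ and }\ x_j=y_j\ \text{ for some }j\in\mathcal I .\tag{8}$$
This rules out $\mathcal I=\emptyset$, and two cases remain.

Suppose $\mathcal I=\{i\}$. If $|x_i|>1$, then (7) gives $\|y\|\le3\eta$, and (8) gives $|x_i|\le2\eta$, a contradiction. So $|x_i|\le1$, and $\partial_i^2W(x)=V''(y_i)a(\zeta)\le C\eta^2$.

Suppose $\mathcal I=\{i,j\}$ with $i<j$. Then $q=p_j$. Put $s=y_i$ and $t=y_j=x_j$, both of absolute value less than $1/10$. In these two variables, $W$ agrees to second order at $x$ with
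$$\text{constant}+s^2a(t^2+\zeta)+t^2a(s^2+\zeta)+\omega(x_i).$$
If $|s|\le200\eta$, then $\partial_t^2W\le C\eta^2$. If $|s|>200\eta$, the $\omega$ term is inactive by (7), and then $|t|\le200\eta$ implies $\partial_s^2W\le C\eta^2$.

Finally, let $|s|,|t|>200\eta$. The bounds $2|s|a(t^2+\zeta)\le\eta$ and $2|t|a(s^2+\zeta)\le\eta$ put both arguments of $a$ below $1/400$. Up to a constant, the function is then $2s^2t^2+\zeta(s^2+t^2)$. Its second derivative along the unit vector parallel to $(s,-t)$ is
$$2\zeta-\frac{8s^2t^2}{s^2+t^2}\le2\eta^2 .\qquad∎$$

#### The hidden potential

The main point of the next lemma is that the error in (9) does not grow with the number of scales.

**Lemma 3.** Let $\Lambda$ exceed a sufficiently large absolute constant. Let $B=\Lambda^2$, let $1\le J\le\Lambda$ be an integer, and let $P\subseteq Q$ satisfy $1\le|P|\le e^\Lambda$. Let $N(x)$ count the scales $\ell\in\{1,B,\dots,B^{J-1}\}$ with $\ell\ge\operatorname{dist}(x,P)$. There is a smooth function $E$ with $B$-Lipschitz Hessian such that, for every $x$,
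$$|E(x)|\le B^{2J}/22,\qquad\|\nabla E(x)\|\le B^J,\qquad\|\nabla^2E(x)\|\le2J,$$
and
$$\|\nabla^2E(x)+2N(x)I\|\le11 .\tag{9}$$

*Proof.* **One scale.** For a scale $\ell$, define
$$Z(y)=e^{-5\Lambda}+\sum_{p\in P}e^{-\|y-p\|^2/(2\ell^2)},\qquad\varphi(y)=\ell^2\log Z(y).$$
Then $|\varphi|\le5\Lambda\ell^2$. Let the random vector $\xi$ equal $(p-y)/\ell$ with probability $\pi(p)=e^{-\|y-p\|^2/(2\ell^2)}/Z(y)$, and equal $0$ with the remaining probability $\pi_0=e^{-5\Lambda}/Z(y)$. With $S=\operatorname{Cov}(\xi)$, differentiation gives
$$\nabla\varphi=\ell\,\mathbb E\xi,\qquad\nabla^2\varphi=-(1-\pi_0)I+S\succeq-I .$$
We have $\Pr(\|\xi\|>t)\le e^{6\Lambda-t^2/2}$, so $\mathbb E\|\xi\|^k\le C\Lambda^{k/2}$ for $k\le4$. One more differentiation gives $\|\nabla^3\varphi\|\le C(\mathbb E\|\xi\|^3+\mathbb E\|\xi\|)/\ell\le C\Lambda^{3/2}/\ell$.

The matrix $S$ may be large, so we pass to the Moreau envelope
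$$E_\ell(x)=\min_y\ \varphi(y)+\|x-y\|^2 .$$
The objective is strongly convex. Its minimizer $y=y(x)$ solves $x=y+\nabla\varphi(y)/2$, so it is smooth in $x$, with Jacobian $(I+\nabla^2\varphi(y)/2)^{-1}$ of norm at most $2$. From now on, $\xi,\pi,\pi_0,S$ are evaluated at $y(x)$. We obtain $\|x-y\|\le C\sqrt\Lambda\,\ell$ and
$$\nabla E_\ell(x)=\nabla\varphi(y),\qquad\nabla^2E_\ell(x)=2I-4\big((1+\pi_0)I+S\big)^{-1}.\tag{10}$$
Hence $|E_\ell|\le5\Lambda\ell^2$, $\|\nabla E_\ell\|\le C\sqrt\Lambda\,\ell$ and $\|\nabla^2E_\ell\|\le2$. Moreover, $\nabla^2E_\ell$ is $(C\Lambda^{3/2}/\ell)$-Lipschitz. For large $\Lambda$, the sum $E=\sum_\ell E_\ell$ therefore has all the stated properties except possibly (9).

To prove (9), fix $x$ and a nearest point $q\in P$, and put $r=\|x-q\|$.

**Scales with $\ell<r$.** At most one scale satisfies $\ell<r\le B\ell$, and its Hessian has norm at most $2$. If $r>B\ell$, then $\operatorname{dist}(y,P)\ge B\ell/2$, and
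$$\|\nabla^2E_\ell(x)\|\le2\|\nabla^2\varphi(y)\|\le2e^{6\Lambda}\sup_{t\ge B/2}(1+t^2)e^{-t^2/2}\le2e^{-\Lambda}.$$

**Scales with $\ell\ge r$.** Put $u=\|x-y\|/\ell$. Optimality of $y$ gives $\log Z(y)+u^2\le\log Z(x)\le\Lambda+1$. The term $p=q$ of $Z(y)$ gives
$$\log Z(y)\ge-\tfrac12(u+1)^2\ge-\tfrac34u^2-\tfrac32 .$$
Together these yield $u^2\le4\Lambda+10$ and $\log Z(y)\ge-3\Lambda-9$. Thus $\pi_0\le e^{-\Lambda}$. Setting $K_\ell=S(I+S)^{-1}$, we get from (10)
$$\|\nabla^2E_\ell(x)+2I-4K_\ell\|\le4e^{-\Lambda},\qquad0\preceq K_\ell\preceq I .\tag{11}$$

Let $w=(q-y)/\ell$, so that $\|w\|^2\le C\Lambda$. A covariance is dominated by the second moment about any point. Hence
$$K_\ell\preceq S\preceq G_\ell+\pi_0ww^\top,\qquad G_\ell=\ell^{-2}\sum_p\pi(p)(p-q)(p-q)^\top .$$
The moment bounds on $\xi$ give $\operatorname{tr}G_\ell\le C\Lambda$ and $\sum_p\pi(p)\|p-q\|^4\le C\Lambda^2\ell^4$.

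**Almost-orthogonality.** For $p,p'\in Q$, the coordinates of $p-q$ and $p'-q$ are integers in $[-2,2]$. Therefore
$$|\langle p-q,p'-q\rangle|\le2\sum_i|(p-q)_i|\le2\|p-q\|^2 .$$
For scales $r\le\ell<\ell'$, this implies
$$\operatorname{tr}(G_\ell G_{\ell'})\le\frac{4}{\ell^2\ell'^2}\sum_p\pi(p)\|p-q\|^4\le C\Lambda^2(\ell/\ell')^2,$$
where $\pi$ belongs to scale $\ell$. The terms involving $\pi_0$ add at most $C\Lambda^2e^{-\Lambda}$. Thus
$$\sqrt{\operatorname{tr}(K_\ell K_{\ell'})}\le C\Lambda\big(\ell/\ell'+e^{-\Lambda/2}\big).$$
Consecutive scales have ratio $\Lambda^2$, and there are at most $\Lambda$ scales. Fact 4 gives
$$\Big\|\sum_{\ell\ge r}K_\ell\Big\|\le1+C/\Lambda+C\Lambda^2e^{-\Lambda/2}\le2 .$$
Combining this with (11) and the bounds for $\ell<r$ gives $\|\nabla^2E(x)+2N(x)I\|\le8+2+4\Lambda e^{-\Lambda}\le11$. ∎

#### Completing the proof

Set
$$\Lambda=\log(T+1),\qquad J=\Big\lfloor\frac{\log\kappa}{16\log\Lambda}\Big\rfloor .$$
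Then $|P|\le e^\Lambda$, $J\le\Lambda$ and $B^J\le\kappa^{1/8}=\eta^{-1/2}$.

Suppose first that $J\ge C_1+11$. After processing a query $x$, give every worker
$$g=\nabla W(x),\qquad H=\nabla^2W(x)-2\eta^2N(x)I .$$
By Lemma 2(2), these answers do not depend on later queries. When the run ends, take $E$ from Lemma 3 for the final set $P$, and put $F=W+\eta^2E$. For this $F$, all answers have gradient error at most $\eta^{3/2}$ and Hessian error at most $11\eta^2$. Since the algorithm is deterministic, the recorded run is its run on $F$ with these estimates.

Let $x$ be a query with $\|\nabla F(x)\|\le\eta/2$. Then $\|\nabla W(x)\|\le\eta$, and Lemma 2(3) applies. In its first case, $\lambda_{\min}(\nabla^2F(x))\le-c_1+2J\eta^2$. In its second case, $N(x)=J$, and (9) gives $\lambda_{\min}(\nabla^2F(x))\le(C_1+11-2J)\eta^2$. Since $J\eta^2\le\kappa^{-1/2}\log\kappa$ is small, both cases give
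$$\lambda_{\min}(\nabla^2F(x))\le-J\eta^2 .$$

Now rescale the loss, the queries and the answers by
$$f(x)=\sigma F(x/b),\qquad\sigma=\frac{11\epsilon_g^2}{\eta\epsilon_H},\qquad b=\frac{11\eta^{1/2}\epsilon_g}{\epsilon_H}.$$
Then $\sigma/b=\epsilon_g\eta^{-3/2}$ and $\sigma/b^2=\epsilon_H/(11\eta^2)$, so Assumption 2 holds. For large $\kappa_0$, Lemmas 2 and 3 also give:

- $f(0)-\inf f\le\sigma\eta^2B^{2J}/11\le\epsilon_g^2/\epsilon_H\le\Delta$;
- $\nabla^2f$ has Lipschitz constant at most $C\sigma/(b^3\eta)\le C\kappa^{-1/8}L_2\le L_2$;
- $\|\nabla^2f\|\le C\sigma/(b^2\eta)\le C\kappa^{3/4}\epsilon_H\le\kappa\epsilon_H$.

Every query, including the output, has gradient norm greater than $\kappa^{1/8}\epsilon_g/2$ or least Hessian eigenvalue at most $-J\epsilon_H/11$. This proves the theorem in this case.

If $J<C_1+11$, then $\log\kappa/\log\log T\le C$, and it suffices to force curvature $-\epsilon_H$. Answer $g=0$ and $H=0$ throughout. Choose a unit vector $v$ orthogonal to all queries, and let
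$$f(x)=\frac{\epsilon_H^3}{L_2^2}\cos\Big(\frac{L_2\langle v,x\rangle}{\epsilon_H}\Big).$$
Every query has gradient $0$ and Hessian $-\epsilon_Hvv^\top$, so the answers are valid. The Hessian is $L_2$-Lipschitz and has norm at most $\epsilon_H$. The initial gap is $2\kappa^{-2}\epsilon_g^2/\epsilon_H\le\Delta$. ∎

### 5.4 Proof of Theorem 3

We use fewer scales, and replace the loop at each scale by a tree search. Redefine the parameters as
$$\lambda=300J\epsilon_H,\qquad B=(2\kappa/J^2)^{1/J},\qquad\rho_j=B^j\lambda/L_2,\qquad\tau=4\epsilon_H .$$
Let $\tau_j=\tau$ for $j<J$ and $\tau_J=J\tau$. Let $\mu_0=\lambda$ and $\mu_j=\mu_{j-1}-18\tau_j$.

Since $\kappa\ge4^J$ and $2^{J+1}\ge J^2$, we have $2\le B\le2\kappa^{1/J}$. Also $\mu_J\ge\lambda/2$ and $\lambda\rho_J=2\cdot300^2\epsilon_g$. We apply Fact 2 with $n=\lceil2L_2\rho_J/\epsilon_H\rceil\le C\kappa$, so that $e\le\tau$ whenever $\|u\|\le2\rho_J$.

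We construct routines $\mathrm{Search}_j(c,p)$ that either halt inside $\mathrm{Move}_0$ or return $x$ with
$$\|x-c\|\le2\rho_j,\qquad\phi_j^{c,p}(x)\le-\tau_j\rho_j^2 .\tag{12}$$
By Lemma 1, we can take $\mathrm{Search}_0=\mathrm{Move}_0$. For $j\ge1$, put $\rho=\rho_{j-1}$ and
$$\psi(x)=\phi_j^{c,p}(x)+9\tau_j\|x-c\|^2 .$$

**Expanding a node.** Let $\|y-c\|<\rho_j$. By Fact 2, the vector $q_1=p+\Gamma_n(c,y)+\mu_{j-1}(y-c)$ lies within $\tau\rho_j$ of $\nabla\psi(y)$. Let $\Pi$ be the projection onto the ball of radius $\tau\rho_j$ around $q_1$. For $k=1,\dots,\lceil16B^2\rceil$, define the children $y+s_k$ of $y$ by
$$y+s_k=\mathrm{Search}_{j-1}(y,q_k),\qquad q_{k+1}=\Pi(q_k+\tau s_k/8).$$

Some child satisfies $\psi(y+s_k)\le\psi(y)-\tau\rho^2/2$. To see this, expand as in (4) and use (12) to get
$$\psi(y+s_k)-\psi(y)\le\langle\nabla\psi(y)-q_k,s_k\rangle-\tau\rho^2 .$$
If child $k$ fails, the inner product exceeds $\tau\rho^2/2$. Since $\|s_k\|\le2\rho$ and the ball contains $\nabla\psi(y)$, this implies
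$$\|\nabla\psi(y)-q_{k+1}\|^2<\|\nabla\psi(y)-q_k\|^2-\tau^2\rho^2/16 .$$
The initial squared distance is at most $\tau^2B^2\rho^2$, so the children cannot all fail.

**Choosing a node.** Grow the tree from $c$ to depth $t_j=\lceil18B^2\tau_j/\tau\rceil$, without expanding nodes at distance $\rho_j$ or more from $c$. Every node lies within $\rho_j+2\rho\le2\rho_j$ of $c$.

Following successful children leads to a node $x$ of one of two kinds. Either $\|x-c\|\ge\rho_j$ and $\psi(x)\le0$, or $\psi(x)\le-t_j\tau\rho^2/2\le-9\tau_j\rho_j^2$. In both cases $\phi_j^{c,p}(x)\le-9\tau_j\rho_j^2$.

By Fact 2, the center can estimate $\phi_j^{c,p}$ at every node within $4\tau_j\rho_j^2$. It returns the node with the least estimate, which therefore satisfies (12).

**The main loop.** Run the main loop of Algorithm 1 with $\mathrm{Search}_J$ in place of $\mathrm{Move}_J$. Since $\tau_J=\lambda/75$, (6) and (12) show that each returning call has
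$$f(x)-f(c)\le-\lambda\rho_J^2/75+9\epsilon_g^2/\lambda\le-\epsilon_g^2/\lambda .$$
So there are at most $1+\lambda\Delta/\epsilon_g^2$ calls to $\mathrm{Search}_J$.

A tree at level $j$ has at most $\exp(Ct_j\log B)$ nodes. Each node costs at most $2n$ iterations and one call at level $j-1$. Since $\sum_jt_j\le CJB^2$ and $J\log B\le\log(2\kappa)$, one call to $\mathrm{Search}_J$ costs at most $\exp(C\kappa^{2/J}\log\kappa)$ iterations. This gives the stated count.

Finally, each level satisfies $\|q_k-\nabla f(y)\|\le\|p-\nabla f(c)\|+(\lambda+2\tau)\rho_j$. At level $0$, this error is at most $3\epsilon_g+3\lambda\rho_J\le C\epsilon_g$. Lemma 1 gives both bounds on the output. ∎
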